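# Automata in Superposition: Θ(√m) Neurons Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

How many threshold neurons does it take to build an arbitrary finite automaton with $m$ states? Alon, Dewdney and Ott (1991) placed this number $K(m)$ between $\Omega((m\log m)^{1/3})$ and $O(m^{3/4})$. Later bounds of order $\sqrt m$ concern modified problems: the constructions spend several steps on each letter, and the lower bounds restrict the weights or the encoding of states. We prove that $K(m)=\Theta(\sqrt m)$.

The upper bound computes transitions *in superposition*, following Hänni et al. (2024), with codes that have no interference and so need no error correction. The lower bound allows arbitrary real weights and arbitrary encodings. It rests on a new counting theorem: recurrent threshold networks with $w$ weights have at most $(N2^T)^{3w}$ behaviours on $N$ inputs of length $T$. We also obtain tight results for large alphabets and for networks with sparse activity.

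## 1 Introduction

Every finite automaton can be built as a recurrent network of threshold neurons. The classical construction uses a neuron for each pair of a state and a letter (Minsky, 1967). Since $d$ neurons have $2^d$ configurations, one may hope to use far fewer. Alon, Dewdney and Ott (1991) defined $K(m)$ as the least number of neurons that suffices for every $m$-state machine with binary input and output, and proved
$$\Omega\big((m\log m)^{1/3}\big)\le K(m)\le O\big(m^{3/4}\big).$$

Subsequent work reached $\sqrt m$ by changing the problem on both sides. The networks of Indyk (1995) and of Horne and Hush (1996) use several layers of computation per letter. Their lower bounds assume, respectively, that the weights are polynomially bounded and that the state is held in $\lceil\log m\rceil$ neurons. These assumptions matter to the proofs. The weights of $d$ neurons can hold order $d^3$ bits, and a network may use its own configuration to help extract them.

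In this paper we settle the original problem: $K(m)=\Theta(\sqrt m)$. Our starting point is that Minsky's network is a sparse circuit with one neuron per gate. Hänni et al. (2024) compress such circuits by letting many gates share each neuron. The output of a gate then exists only as a linear read-off, which is folded into the weights of the next layer.

- In Section 2, we define the model and an error-free form of linear representation.
- In Section 3, we store a table with $n^2$ entries in superposition in one layer of $O(n)$ neurons. This gives a simulation with $O(\sqrt m)$ neurons and one step per letter.
- In Section 4, we prove the counting theorem and the matching lower bound.
- In Section 5, we treat general alphabets. For fixed state codes, we also close the gap in Šíma's (2014) tradeoff between time and energy.

We end with related work and the cases that remain open.

## 2 Background and setup

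### 2.1 Notation and conventions

Logarithms are to base 2. We write $[n]=\{0,\dots,n-1\}$ and $H(z)=\mathbf 1[z>0]$, applied coordinatewise. The $i$th standard basis vector is $\mathbf e_i$.

**Recurrent threshold networks.** A network of width $d$ starts in a configuration $h_0\in\{0,1\}^d$. On reading a symbol $x_t$, it moves to
$$h_t=H(Wh_{t-1}+b_{x_t}).$$
The matrix $W$ and the vectors $b_x$ have arbitrary real entries.

**Automata.** An automaton has a state set $Q$, an alphabet $\Sigma$, a transition table $\delta:Q\times\Sigma\to Q$, a start state $q_0$ and accepting states $F$. We write $m=|Q|\ge2$ and $\sigma=|\Sigma|\ge2$.

**Definition 1 (Simulation).** Feed a network letters of $\Sigma$, each followed by $\tau-1$ blank symbols. The network *simulates* an automaton with *period* $\tau$ if, for every input and every $t\ge0$, its first neuron fires at time $\tau t+1$ exactly when the first $t$ letters form an accepted word. Period 1 is called *real time*. Let $K_\tau(m,\sigma)$ be the least width with which every automaton with $m$ states and $\sigma$ letters can be simulated with period at most $\tau$. Put $K(m)=K_1(m,2)$.

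Nothing is assumed about how states are encoded. The one-step lag of the output is that of Minsky's network. It is unavoidable in real time: a neuron is monotone in the current input bit, in a fixed direction, so it cannot report parity at once.

Alon, Dewdney and Ott use Mealy machines with binary output. Every automaton is such a machine, and such a machine becomes an automaton with $2m$ states by remembering its last output. The two versions of the problem therefore differ only in constants.

**VC dimension.** The VC dimension of $V\subseteq\{0,1\}^N$ is the size of the largest set of coordinates on which $V$ takes all possible patterns. We use two published facts.

- **(F1)** For $y_1,\dots,y_N\in\mathbb R^D$, the set $\{(H(\theta\cdot y_p))_p:\theta\in\mathbb R^D\}$ has VC dimension at most $D$ (see Anthony and Bartlett, 1999).
- **(F2)** If $V$ has VC dimension at most $D$, then at most $D|V|$ edges of the hypercube have both endpoints in $V$ (Haussler, Littlestone and Warmuth, 1994).

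### 2.2 Exact linear representations

The following is the integer-valued, zero-error form of the $\varepsilon$-linear representations of Hänni et al.

**Definition 2 (Exact linear representation).** Activations $h:X\to\{0,1\}^d$ *exactly represent* a feature $f:X\to\mathbb Z$ if some *read-off vector* $r$ satisfies $r\cdot h(x)=f(x)$ for all $x\in X$.

An exactly represented feature is available to the next layer even if no single neuron holds it. We use two elementary devices.

**Equality gates.** If the integers $y,z$ are affine functions of a layer's input, then two neurons exactly represent
$$\mathbf 1[y=z]=H(y-z+1)-H(y-z).$$

**Enabling.** Let $g\in\{0,1\}$ be an affine function of a layer's input, such as the indicator of a given letter. Subtract $B(1-g)$ from a neuron's preactivation, where $B$ bounds that preactivation. The neuron is unchanged when $g=1$ and silent when $g=0$. We say that it is *enabled* by $g$. A neuron can be given several such conditions.

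## 3 Table lookups: simulating automata in superposition

### 3.1 One layer can hold quadratically many table entries

The naive layer for looking up a table has an AND gate for each pair of a row and a column. Following Hänni et al., we instead assign to each entry a few neurons that it shares with many other entries. Their assignments are random. Ours are chosen so that entries in the same row never collide.

**Lemma 1 (Table lookup in superposition).** *Let $I$ be finite and let $\varphi:I\times[n]\to[n]$. There is a layer of $10n$ threshold neurons that, given the vector $\mathbf e_i$ and the integer $j$, exactly represents $\varphi(i,j)$.*

*Proof.* Fix a row $i$. We choose distinct numbers $u_{i,0},\dots,u_{i,n-1}\in[2n]$ such that the numbers
$$v_{i,j}=u_{i,j}+\varphi(i,j)\in[3n]$$
are also distinct. This can be done greedily, since earlier choices exclude at most $2(n-1)$ values of $u_{i,j}$.

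For $k\in[2n]$, let $s_{i,k}$ be the column $j$ with $u_{i,j}=k$, or $n$ if there is none. For $k\in[3n]$, define $t_{i,k}$ in the same way from $v$. For fixed $k$, both are linear functions of $\mathbf e_i$. So $5n$ equality gates represent all the indicators
$$\mathbf 1[j=s_{i,k}]=\mathbf 1[u_{i,j}=k],\qquad \mathbf 1[j=t_{i,k}]=\mathbf 1[v_{i,j}=k].$$
The read-off is
$$\sum_{k\in[3n]}k\,\mathbf 1[j=t_{i,k}]-\sum_{k\in[2n]}k\,\mathbf 1[j=s_{i,k}]=v_{i,j}-u_{i,j}=\varphi(i,j).\qquad\square$$

### 3.2 The state can stay in superposition from step to step

An error correction layer would cost an extra step per letter. With exact read-offs, a layer can be fed directly into itself.

**Lemma 2 (Closing the loop).** *Let $f$ map states to integer vectors, with one coordinate equal to $\mathbf 1[q\in F]$. Suppose that a layer of width $d$ and a read-off matrix $R$ satisfy*
$$R\,H\big(Uf(q)+b_a\big)=f(\delta(q,a))\qquad\text{for all }q,a.$$
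*Then $d+2$ neurons simulate the automaton in real time.*

*Proof.* Start with all neurons silent, and add a neuron $z$ that fires at every time $t\ge1$. Put
$$y_t=Rh_t+(1-z_t)f(q_0),\qquad h_{t+1}=H(Uy_t+b_{a_{t+1}}).$$
Since $y_t$ is affine in $(h_t,z_t)$, this is a recurrent threshold network. By induction $y_t=f(q_t)$, where $q_t$ is the state after $t$ letters. The output neuron applies $H$ to the acceptance coordinate of $y_t$. $\square$

Lemma 1 needs its row in one-hot form but returns an integer. We therefore look up each row one step early, for both possible letters, and convert it while the next lookup runs.

**Theorem 3 (Real-time simulation).** *We have $K(m)\le84\lceil\sqrt m\rceil+2$. The weights can be integers of size $O(\sqrt m)$.*

*Proof.* Let $n=\lceil\sqrt m\rceil$, and add unreachable states so that $Q=[n]\times[n]$. Take
$$f(q)=\Big(\mathbf e_{\mathrm{row}(q)},\ \ \mathrm{col}(q),\ \ \mathrm{row}(\delta(q,0)),\ \ \mathrm{row}(\delta(q,1)),\ \ \mathbf 1[q\in F]\Big).$$
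For each $a\in\{0,1\}$, include the following neurons, all enabled by the letter $a$.

- For each $k\in[n]$, an equality gate compares the coordinate $\mathrm{row}(\delta(q,a))$ of $f(q)$ with $k$. These $2n$ neurons represent the one-hot part of $f(\delta(q,a))$.
- Each of the four other coordinates of $f(\delta(q,a))$ is a function $[n]\times[n]\to[n]$ of $q$. Lemma 1 represents it with $10n$ neurons, using $\mathbf e_{\mathrm{row}(q)}$ and $\mathrm{col}(q)$.

Add the read-offs for the two letters. The neurons of the letter not being read are silent, so the sum is $f$ of the next state. Lemma 2 applies with $d=84n$.

Each neuron takes part in the read-off of only one coordinate. One-hot coordinates have read-off coefficients $\pm1$ and are used with weights of size at most $n$. The other coordinates have read-off coefficients of size less than $3n$ and are used with weights 0 or 1. Thus the entries of $UR$ are $O(n)$. So are the biases and the entries of $Uf(q_0)$. $\square$

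## 4 No weights or encoding can do better

### 4.1 Recurrent threshold networks have few behaviours

Fix a width $d$ and a set of $s$ input symbols. Put $D=d+s$ and $w=dD$. Neuron $k$ computes $H(\theta_k\cdot y)$, where $\theta_k\in\mathbb R^D$, and $y$ consists of the previous configuration and the one-hot input symbol. Fix also $N$ *runs*, each given by a start configuration and an input string of length $T$.

**Definition 3 (Records).** Let $\ell\in\{0,\dots,T\}^N$. The *$\ell$-record* of a network lists its configurations at times $1,\dots,\ell_p$ of run $p$, for every $p$. Let $G(\ell)$ be the number of distinct $\ell$-records as the weights vary. In particular $G(0)=1$.

**Theorem 4 (Counting behaviours).** $G(T,\dots,T)\le(N2^T)^{3w}$.

Applying the Sauer–Shelah lemma once per time step gives $\log G=O(wT\log N)$. Theorem 4 replaces the product $T\log N$ by a sum. We prove it by shortening the runs one step at a time, always choosing a run whose last step adds few records.

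**Lemma 5 (The last steps are cheap in total).** *Let $A=\{p:\ell_p\ge1\}$. Then*
$$\sum_{p\in A}\log\frac{G(\ell)}{G(\ell-\mathbf e_p)}\le2w.$$

*Proof.* The *stem* of an $\ell$-record is what remains after deleting the last configuration of every run in $A$. Fix a stem $Z$. It determines the vector $y_{p,t}$ seen by the neurons at step $t$ of run $p$, for all $t\le\ell_p$.

Let $\Theta_k(Z)$ be the set of $\theta_k$ for which $H(\theta_k\cdot y_{p,t})$ equals the bit that $Z$ lists for neuron $k$, whenever $t<\ell_p$. By induction on $t$, a network produces $Z$ exactly when $\theta_k\in\Theta_k(Z)$ for every $k$. Put
$$V_k(Z)=\Big\{\big(H(\theta_k\cdot y_{p,\ell_p})\big)_{p\in A}:\theta_k\in\Theta_k(Z)\Big\}\subseteq\{0,1\}^A.$$
The vectors $\theta_k$ can be chosen separately, so the $\ell$-records with stem $Z$ correspond bijectively to $\prod_kV_k(Z)$. Hence
$$G(\ell)=\sum_Z\prod_k|V_k(Z)|.$$

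Let $\eta_{k,p}(Z)$ be the number of hypercube edges in direction $p$ inside $V_k(Z)$, divided by $|V_k(Z)|$. Edges in one direction are disjoint, so $\eta_{k,p}\le1/2$. By (F1) and (F2),
$$\sum_{p\in A}\eta_{k,p}(Z)\le D.\tag{1}$$

Deleting the last configuration of run $p$ turns an $\ell$-record into an $(\ell-\mathbf e_p)$-record. This keeps the stem and forgets coordinate $p$ in each $V_k(Z)$, which merges exactly the endpoints of the edges in direction $p$. Therefore
$$G(\ell-\mathbf e_p)\ge\sum_Z\prod_k|V_k(Z)|\,\big(1-\eta_{k,p}(Z)\big).$$

Draw $Z$ with probability $\prod_k|V_k(Z)|/G(\ell)$. By Jensen's inequality, and since $-\log(1-\eta)\le2\eta$ on $[0,1/2]$,
$$\log\frac{G(\ell)}{G(\ell-\mathbf e_p)}\le-\log\mathbb E\prod_k(1-\eta_{k,p})\le\mathbb E\sum_k-\log(1-\eta_{k,p})\le2\,\mathbb E\sum_k\eta_{k,p}.$$
Sum over $p$ and apply (1). $\square$

To decide which run to shorten, we use the potential
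$$S(\ell)=1+\sum_p\big(2^{\ell_p}-1\big).$$

**Lemma 6 (One step of descent).** *If $\ell\ne0$, then some $p\in A$ satisfies*
$$\log\frac{G(\ell)}{G(\ell-\mathbf e_p)}\le3w\log\frac{S(\ell)}{S(\ell-\mathbf e_p)}.$$

*Proof.* Write $S=S(\ell)$. Since $\sum_{p\in A}2^{\ell_p}\ge S$, Lemma 5 gives a $p\in A$ for which the left side is at most $2w\,2^{\ell_p}/S$. Put $S'=S(\ell-\mathbf e_p)=S-2^{\ell_p-1}$. Then
$$\frac{2w\,2^{\ell_p}}{S}=4w\Big(1-\frac{S'}S\Big)\le4w\ln\frac S{S'}\le3w\log\frac S{S'}.\qquad\square$$

*Proof of Theorem 4.* Apply Lemma 6 repeatedly, from $(T,\dots,T)$ down to $0$. Both sides telescope. We have $G(0)=S(0)=1$ and $S(T,\dots,T)\le N2^T$. $\square$

**Corollary 7 (VC dimension).** *The functions of length-$T$ strings computed by the first neuron of a width-$d$ network form a class of VC dimension $O(w(T+\log w))$.*

*Proof.* There are $2^d$ start configurations. Shattering $N$ strings therefore requires $N\le d+3w(T+\log N)$. $\square$

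### 4.2 Automata have many behaviours on short words

**Theorem 8 (Lower bound).** *There is an absolute constant $c>0$ such that, for $m\ge8$, $2\le\sigma\le m$ and $\tau\ge1$, the width $d=K_\tau(m,\sigma)$ satisfies*
$$d(d+\sigma)\ge c\,m\sigma/\tau.$$

*Proof.* Let $\Sigma=[\sigma]$, $L=\lfloor\log m\rfloor-2$ and $M=2^L$, so that $m/8<M\le m/4$. For each table $g:\{0,1\}^L\times\Sigma\to\{0,1\}^L$, we build an automaton that reads an address and then prints the entry.

Its states are $(\mathsf{read},u)$ and $(\mathsf{print},u)$, for binary strings $u$ of length at most $L$. There are fewer than $4M\le m$ of them. It starts in the $\mathsf{read}$ state of the empty string. On the letter $a$ it moves as follows.

- From $(\mathsf{read},u)$ with $|u|<L$, it appends $a\bmod2$ to $u$.
- From $(\mathsf{read},u)$ with $|u|=L$, it moves to $(\mathsf{print},g(u,a))$.
- From $(\mathsf{print},v)$, it deletes the first bit of $v$, if there is one.

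The accepting states are the $(\mathsf{print},v)$ in which $v$ begins with 1. For $|u|=L$ and $1\le k\le L$, the prefix of $ua0^L$ of length $L+k$ is accepted exactly when bit $k$ of $g(u,a)$ is 1.

Choose a simulating network for each $g$, padded with silent neurons to width $d$. There are at most $\tau2^d$ possibilities for its period and start configuration. Once these are fixed, the $M\sigma$ words $ua0^L$ define a fixed set of runs. All the bits of $g$ appear on the output neuron within $2L\tau+1$ steps, so different tables give different records. There are $2^{LM\sigma}$ tables, and Theorem 4 gives
$$LM\sigma\le\log\tau+d+3d(d+\sigma+1)\big(2L\tau+1+\log(M\sigma)\big).$$
Since $\log(M\sigma)\le2L+3$, the right side is $O(d(d+\sigma)L\tau)$. Divide by $L$. $\square$

Together with Theorem 3, this proves our main result.

**Corollary 9 (The problem of Alon, Dewdney and Ott).** *We have $K(m)=\Theta(\sqrt m)$. More generally, $K_\tau(m,2)=\Theta(\sqrt m)$ for every fixed $\tau$.*

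Allowing any larger constant lag of the output only adds a constant to $T$, so it does not affect the conclusion.

## 5 Large alphabets and sparse activity

The same tools answer two neighbouring questions. Complete proofs are in Appendix A.

### 5.1 The alphabet costs only its square root

**Theorem 10 (General alphabets).** *For every fixed $\tau\ge2$, uniformly in $m$ and $\sigma$,*
$$K_\tau(m,\sigma)=\Theta\Big(\sqrt{m\min(m,\sigma)}\Big).$$
*If $\sigma\ge m$, then also $K_1(m,\sigma)=\Theta(m)$.*

### 5.2 Time and energy do not trade off smoothly

The *energy* of a computation is the largest number of neurons that fire at once. Šíma (2014) simulated binary automata with width $O(\sqrt m)$, energy $O(E)$ and period $O(\sqrt m/E)$, for $E$ between $\log m$ and $\sqrt m$. His lower bound has the form $E\ge m^{\Omega(1/\tau)}$, for small $\tau$. We determine the tradeoff when states are stored in a code fixed in advance.

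**Definition 4 (Achievable resources).** A triple $(d,\tau,E)$ is *achievable* for $m$ if there is an injective code $\kappa:[m]\to\{0,1\}^d$ with the following property. For every $\delta:[m]\times\{0,1\}\to[m]$, some network of width $d$ moves from $\kappa(q)$ to $\kappa(\delta(q,a))$ on reading $a$ and $\tau-1$ blanks, for all $q$ and $a$. Every configuration on the way, including both ends, has at most $E$ ones.

**Theorem 11 (Time–energy dichotomy).** *For every integer $c\ge1$, width $O_c(\sqrt m)$ is achievable with either*

1. *period $3$ and energy $O(c\,m^{1/(2c)})$, or*
2. *period at most $\frac1c\log m+4$ and energy $4c+3$.*

*Conversely, for every $C\ge1$ there is an $\varepsilon>0$ such that, for all large $m$, every achievable triple with $d\le C\sqrt m$ has*
$$\tau+\log E\ge\varepsilon\log m.$$

Thus a network of optimal width needs logarithmic period or polynomial energy, and either one suffices alone. At energy $O(\log m)$, the period falls from Šíma's $O(\sqrt m/\log m)$ to the optimal $\Theta(\log m)$.

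## 6 Related Work

**Superposition.** Elhage et al. (2022) studied the storage of features in superposition. Hänni et al. (2024) and Adler and Shavit (2024) studied computation with such features. From Hänni et al. we take the sharing of neurons among rarely active gates, the use of linearly represented outputs, and the folding of read-offs into the next layer. Both of these papers on computation use additional layers to remove interference. Adler and Shavit also prove lower bounds on the number of parameter bits, which bound the width when precision is limited.

**Automata as networks.** Arranging states in a grid, and detecting a set of states by comparing a column number with a row-dependent weight, go back to Dewdney (1977) and Alon, Dewdney and Ott (1991). Related devices appear in Lupanov (1973), Indyk (1995), and Horne and Hush (1996). See Šíma and Orponen (2003) for a survey. Buffering letters in the last two constructions offers another route to real time for a fixed alphabet, although we have not seen it carried out. For general alphabets, Svete and Cotterell (2023) quote the bound $O(\sigma\sqrt m)$, which Theorem 10 improves. The difference of two injections in Lemma 1 is an easy relative of a theorem of Hall (1952).

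**Counting behaviours.** Koiran and Sontag (1998) bounded the VC dimension of recurrent threshold networks by $O(\min\{wT\log(wT),\,w^2+w\log(wT)\})$. Corollary 7 improves the first term. Their step-by-step count, used in Theorem 8, would give only $K(m)=\Omega(\sqrt{m/\log m})$. For a single iterated binary unit, Joshi et al. (2025) obtain a bound of the form of Theorem 4 by listing its $2^T$ histories. With $d$ neurons, that list has length $2^{dT}$. Our proof combines the edge density bound (F2) with an exponential potential of the kind used by Erdős and Selfridge (1973). Appendix A.3 also uses Chow's (1961) characterization of threshold functions.

## 7 Discussion

### 7.1 Summary

Networks of $d$ threshold neurons can simulate all binary automata with $m$ states in real time up to $m=\Theta(d^2)$, and no further. Computation in superposition attains this limit with small integer weights. Real weights, redundant encodings and a constant slowdown improve it by at most a constant factor.

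### 7.2 Takeaways for the study of superposition

**Quadratic capacity.** Hänni et al. suggest that a layer can compute with roughly $d^2$ features. For states of arbitrary automata, that figure is correct with no logarithmic loss. The limit holds without assuming finite precision or linear representations.

**Error correction.** Computation of unbounded depth in superposition need not contain a separate error correction stage. In Theorem 3 every read-off stays exact forever, although the neurons are shared among many transitions.

### 7.3 Limitations and future work

We have not determined the leading constant of $K(m)$, or the optimal width when the period grows with $m$. Theorem 10 leaves open the real-time case for $1\ll\sigma\ll m$. The converse in Theorem 11 assumes a fixed code. All our lower bounds use binary activations, and they say nothing about analog neurons.

## Impact Statement

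These results concern an idealized model of neural computation. We foresee no direct societal consequences.

## A Proofs of the theorems in Section 5

### A.1 General alphabets

*Proof of Theorem 10.* For the lower bound we may assume $\sigma\le m$, by using only $m$ of the letters. If $d\ge\sigma$, Theorem 8 gives $d=\Omega(\sqrt{m\sigma})$. If $d<\sigma$, it gives $d=\Omega(m)$, which is at least as strong.

For any alphabet, let $Q=[m]$ and $f(q)=(q,\mathbf 1[q\in F])$. Apply Lemma 1 to both coordinates of $f(\delta(q,a))$, with the letter $a$ as the row and $q$ as the column. Lemma 2 gives $K_1(m,\sigma)\le20m+2$.

Now let $\sigma\le m$ and $\Sigma=[\sigma]$. Put $n=2\lceil\sqrt{m\sigma}\rceil$ and $k=\lfloor n/\sigma\rfloor$. Then $nk\ge n^2/(2\sigma)\ge m$, so we may name states by pairs $(i,j)\in[n]\times[k]$. We use two layers.

- The first is enabled by letters. It applies Lemma 1 three times, with row $i$ and column $\sigma j+a\in[n]$. It represents, as integers, the two coordinates and the acceptance bit of the next state.
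- The second is enabled by the blank. It converts these three integers to one-hot form with $3n$ equality gates.

The second layer exactly represents everything about the state that the first layer and the output neuron need. Fold each layer's read-offs into the other's weights, and supply the start state as in Lemma 2. This gives period 2 and width $36n+2$. $\square$

### A.2 Low-energy constructions

*Proof of parts 1 and 2 of Theorem 11.* Let $b=2^\lambda$ be the least power of two with $b^{2c}\ge m$, and let $n=b^c$. Then $b<2m^{1/(2c)}$ and $n<2^c\sqrt m$. Pad the state set to $[n]\times[n]$, so that a state has $2c$ digits in base $b$. The code $\kappa(i,j)$ activates neuron $i$ of a row bank and neuron $j$ of a column bank, and nothing else.

Both networks have a clock, which is a chain of $\tau-1$ neurons. The first fires on a letter, and each later one copies its predecessor. Any neuron can therefore be enabled at any chosen set of steps within the period. The two banks are enabled only at step $\tau$. At that step, each bank neuron takes the AND of $c$ indicators, one for each digit of its index. It remains to represent the digits of $\delta(q,a)$ in one-hot form at time $\tau-1$.

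**Part 1.** Split the columns into $n/b$ blocks of $b$ consecutive columns. For each letter $a$, digit position $r$ and block, apply Lemma 1 to the table sending $(i,\,j\bmod b)$ to digit $r$ of $\delta((i,j),a)$. Enable this lookup only when the input is $a$ and $j$ lies in the block.

These lookups have $40cn$ neurons. At most $20cb$ of them fire at step 1, and none fire later. Summing the read-offs over letters and blocks gives each digit. At step 2, a further $2cb$ equality gates, enabled only then, convert the digits to one-hot form. So $\tau=3$, the width is $O(cn)$ and the energy is $O(cb)$.

**Part 2.** We find the $2c$ digits by simultaneous binary search, with $\tau=2\lambda+2$. At step 1, store $i$ in a one-hot register of $n$ neurons, and the pair $(j,a)$ in a one-hot register of $2n$ neurons. These neurons excite themselves and are disabled at step $\tau$.

For each digit position $r$, take one neuron for each node of the complete binary tree with leaves $[b]$. Each internal node also gets a delay neuron that copies it. The root fires on a letter. For each $(r,j,a)$, add a comparator, enabled by the register neuron $(j,a)$ and only at steps $2,4,\dots,2\lambda$. It tests whether digit $r$ of $\delta((i,j),a)$ is at least the smallest leaf in the right subtree of the active node. The two sides of this test are linear in the row register and the tree neurons, respectively.

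The sum of the comparators for position $r$ is the outcome of the test. A right child takes the AND of this outcome and its parent's delay neuron. A left child does the same with the negated outcome. By induction on $t\le\lambda$, the only active node at time $2t+1$ is the depth-$t$ ancestor of the correct digit. At time $\tau-1$ the leaves hold the digits in one-hot form.

At most $4c+3$ neurons fire at once: two register neurons, one clock neuron, $2c$ comparators and $2c$ tree or delay neurons. At time $\tau$ only the banks fire. The width is $O(cn)$, and $\tau\le\frac1c\log m+4$. $\square$

### A.3 The time–energy lower bound

*Proof of the converse in Theorem 11.* Pad the networks to $d=\lfloor C\sqrt m\rfloor$. With three input symbols, $w=d(d+3)$ satisfies $m\le w\le4C^2m$. For large $m$ we may assume $1\le E\le d<m$.

Take one run for each pair $(q,a)$. It starts at $\kappa(q)$ and reads $a$ and $\tau-1$ blanks. Thus $N=2m$ and $T=\tau$. Since $\kappa$ is injective, the transition tables give $m^{2m}$ distinct records.

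For such a record, let $\beta_k$ be the number of times neuron $k$ fires. There are at most $(2m\tau+1)^d$ possible vectors $\beta$. Fix the most common one, and note that $\sum_k\beta_k\le2m\tau E$. Call an $\ell$-record *admissible* if

- each neuron $k$ fires at most $\beta_k$ times in it, and
- every configuration that is not last in its run has at most $E$ ones.

Let $G^*(\ell)$ count the admissible $\ell$-records. Then
$$2m\log m\le d\log(2m\tau+1)+\log G^*(\tau,\dots,\tau).\tag{2}$$

**Descent.** Lemmas 5 and 6 hold for $G^*$ with the same proofs, for three reasons. The admissible records with stem $Z$ correspond to $\prod_kV_k^*(Z)$, where $V_k^*(Z)\subseteq V_k(Z)$ consists of the patterns that keep neuron $k$ within $\beta_k$ firings. Subsets inherit the bound on VC dimension. Deleting the last configuration of a run preserves admissibility.

Initially $m/E<S\le2m\,2^\tau$. Apply Lemma 6 until $S(\ell)\le m/E$ for the first time. Each step at most halves $S$, so at that point $S(\ell)\ge m/(2E)$. Hence
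$$\log G^*(\tau,\dots,\tau)\le\log G^*(\ell)+3w\big(\tau+\log(4E)\big).\tag{3}$$

**The remaining records.** A stem now has at most $\sum_p\ell_p\le m/E$ configurations, each with at most $E$ ones. So there are at most $(d+1)^m\le m^m$ stems.

Fix a stem, and write $y_p=y_{p,\ell_p}$ for $p\in A$. By Chow's argument, the set $P\subseteq A$ of runs on whose last step a neuron fires is determined by $\sum_{p\in P}y_p$. Indeed, suppose that weights $\theta,\theta'$ give sets $P,P'$ with equal sums. Then
$$\sum_{p\in P\setminus P'}\theta\cdot y_p=\sum_{p\in P'\setminus P}\theta\cdot y_p.$$
Every term on the left is positive and no term on the right is. So $P\subseteq P'$, and by symmetry $P=P'$.

The sums for all $d$ neurons form a nonnegative integer matrix with $w$ entries. Each $y_p$ has at most $E+1$ ones, so the entries total at most $(E+1)\sum_k\beta_k\le B$, where $B=4m\tau E^2$. The number of such matrices is at most
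$$\binom{B+w}{w}\le\big(3(1+B/w)\big)^w\le(15\tau E^2)^w.$$
Therefore
$$\log G^*(\ell)\le m\log m+w\log(15\tau E^2).\tag{4}$$

Combining (2), (3) and (4) gives
$$m\log m\le d\log(2m\tau+1)+3w\big(\tau+\log(4E)\big)+w\log(15\tau E^2)=O_C\big(m(\tau+\log E)\big).$$
Divide by $m$. $\square$
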